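\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Generic Existence and Minimal Repair of\\ Stable Bilateral Exchanges in Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study pairwise stable exchanges in networks without assuming convex preferences or divisible goods. A pair blocks if one member gains and the other does not lose. In a bipartite network with exclusive exchanges, compact sets of agreements, and continuous utilities that strictly increase in money, a stable outcome exists for almost every endowment of money. For an arbitrary network in which each actor has a quota of partners and adds up her payoffs over links, we show that the least total change of quotas that restores existence is a number of odd cycles in a fractional solution. This holds for all Pareto frontiers without flat pieces, and for arbitrary compact sets of payoffs when the link costs avoid a closed null set. With indivisible goods, deciding existence is NP-complete even in bipartite networks. Yet after an exponentially small random perturbation of the link costs, and given an oracle for each link, a polynomial-time algorithm finds with high probability an optimal change of quotas, together with the links and payoff thresholds of an exactly stable outcome.
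\end{abstract}

\section{Introduction}

This paper shows that pairwise stable exchanges exist generically in bipartite networks without convexity or divisibility, and it measures how far other networks are from having them. Mani, Ozdaglar and Pentland \cite{MOP} proved existence when the network is bipartite, each actor has at most one partner, there are two divisible goods, and preferences are continuous, strictly convex and strongly monotone. Their notion of stability, which we keep, is demanding: two neighbors block as soon as one gains and the other does not lose. We extend their theorem in three ways.

First, we allow any network and give each actor a quota of partners, with payoffs added over links. The least total change of quotas that makes a stable outcome exist is then the least number of odd cycles in a basic fractional solution, and it can be read off from \emph{any} market-clearing vector of thresholds (Theorem \ref{thm:repair}). This holds whenever the Pareto frontiers have no flat pieces, as in \cite{MOP}. It also holds for arbitrary compact sets of payoffs if the link costs avoid a closed null set. In bipartite networks the number is zero. Second, in bipartite networks with exclusive exchanges, generic endowments can replace generic costs. If the sets of agreements are compact and utilities are continuous and strictly increasing in one divisible good, a stable outcome exists for almost every endowment of that good (Theorem \ref{thm:money}). Third, for all but an $\varepsilon$ fraction of the link costs in a cube of side $r$, we compute an optimal change of quotas, and the links and thresholds of an exactly stable outcome. The algorithm uses one oracle per link and is polynomial in the size of the network, $\log(1/r)$ and $\log(1/\varepsilon)$ (Theorem \ref{thm:alg}). Without the perturbation, deciding existence is NP-complete (Theorem \ref{thm:hard}).

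For bipartite networks with exclusive exchanges, existence under continuous strictly decreasing frontiers is classical \cite{Kaneko,Quinzii,DG,AG}. Once the frontiers have flat pieces, the present notion of stability is stronger than the usual core \cite{EK}, and existence can fail. The closest result to Theorem \ref{thm:money} is by Manjunath and Tamura \cite{MT}, for markets in which each agent holds one indivisible item and money. They obtain existence on a dense set of endowments for continuous utilities, and outside a nowhere dense null set for definable utilities. In the bipartite case we obtain the null set without definability, and for arbitrary compact sets of agreements. Their model also allows longer trading cycles, which we do not treat.

In non-bipartite networks, odd cycles were known to measure the distance to stability in two special cases. One is strict rankings of partners with fixed terms of exchange, studied by Tan \cite{Tan} and, with quotas, in \cite{GM,Glitzner}. The other is transferable utility, studied by Koh and Sanit\`a \cite{KS} and, with quotas, by Sanit\`a and Verberk \cite{SV}. For nonlinear frontiers and exclusive exchanges, Alkan and Tuncay \cite{AT} show that the equilibrium set is nonempty and consists either of stable or of semistable allocations, and Bir\'o and Fleiner \cite{BF} study fractional solutions with capacities. Theorem \ref{thm:repair} gives the exact distance in a model that contains both special cases. Earlier algorithms for nonlinear frontiers include a recursive procedure \cite{AJM} and an approximation scheme for piecewise linear utilities \cite{ABR}, both for bipartite markets. Our algorithm uses a recent fixed-point theorem of Fan and Kim \cite{FK} (see also \cite{CD}), and its guarantee is a smoothed one in the sense of \cite{ST}.

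Section 2 sets up the model and its fractional relaxation. Section 3 describes the game, and Section 4 defines stability and relates it to the relaxation. Section 5 proves the existence theorems. Section 6 treats computation.

\section{Model}

We describe in turn the network, the exchanges available on a link, the efficient exchanges, and a fractional version of the exchange network.

\subsection{Network}

A {\bf network} is a finite simple graph $(N,E)$ with $n$ actors and $m\ge1$ links. It need not be bipartite. Actor $i$ has a {\bf quota} $b_i\in\{0,1,2,\dots\}$, the largest number of partners she may have. Exchanges are {\bf exclusive} if all quotas are one. In that case, lowering a quota means removing the actor.

For $x\in\R^E$, let $d_x(i)$ be the sum of $x_e$ over the links at $i$. We often use the identity
\begin{equation}\label{eq:count}
\sum_{i\in N}\sigma_i\,d_x(i)=\sum_{e=ij\in E}(\sigma_i+\sigma_j)\,x_e\qquad(\sigma\in\R^N).
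\end{equation}
For $u\in\R^N$ and $e=ij$ we write $u_e=(u_i,u_j)$.

\subsection{Bilateral Exchanges}

Each link $e=ij$ has a nonempty compact {\bf bargaining set} $F_e\subset\R^2$. Its points $(f_i,f_j)$ are the payoffs, relative to not trading, that $i$ and $j$ can obtain from an exchange. Given {\bf link costs} $c\in\R^E$, the bargaining sets become $F_e^c=F_e-(c_e,c_e)$. Two kinds of economies illustrate the definition.

In an {\bf economy with divisible goods}, actor $i$ has an endowment $w_i\in\R_+^\ell$ and a continuous, strongly monotone utility $\pi_i$. An exchange on $ij$ is a pair of bundles $(a_i,a_j)$ with $0\le a_i\le w_i$ and $0\le a_j\le w_j$. It is taken from a nonempty compact set that is closed under lowering quantities. It pays $\pi_i(w_i-a_i+a_j)-\pi_i(w_i)$ to $i$, and symmetrically to $j$. The model of \cite{MOP}, with its link capacities, is a special case with $\ell=2$.

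In an {\bf economy with money}, exchanges are exclusive and actor $i$ holds $\omega_i>0$ units of a divisible good called money. Each link $e=ij$ has a nonempty compact metric space $A_e$ of agreements about everything else. An exchange consists of an agreement $a\in A_e$ and final money holdings $q_i,q_j\ge0$ with $q_i+q_j=\omega_i+\omega_j$. Actor $i$ then has utility $\pi_{ie}(q_i,a)$. Without a partner she has utility $\pi_{i0}(\omega_i)$, and her payoff is the difference. We assume only that these functions are continuous and strictly increasing in money.

\subsection{Pareto-efficient Exchanges}

A point $f\in\R^2$ {\bf dominates} $p$ if $f\ge p$ and $f\ne p$. It {\bf strictly dominates} $p$ if it is larger in both coordinates. A point of $F_e$ is {\bf efficient} if no point of $F_e$ dominates it. By compactness, every point of $F_e$ lies weakly below an efficient point.

The {\bf gain function} of $e=ij$ is
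\[
g_e(s,t)=\max_{f\in F_e}\min\{f_i-s,\;f_j-t\}.
\]
It is nonincreasing and $1$-Lipschitz in the maximum norm. We have $g_e(p)\ge0$ exactly when some $f\in F_e$ satisfies $f\ge p$, and $g_e(p)>0$ exactly when some $f\in F_e$ strictly dominates $p$. We abbreviate $g_e(u_e)$ to $g_e(u)$. The gain function of $F^c_e$ is $g_e^c=g_e-c_e$.

We call $F_e$ {\bf regular} if every $p\in\R_+^2$ that is dominated by a point of $F_e$ is also strictly dominated by one. This is what we mean by a frontier without flat pieces. For a regular set,
\begin{equation}\label{eq:regular}
0\le p'\le p\quad\text{and}\quad g_e(p)\ge0\ge g_e(p')\qquad\Longrightarrow\qquad p'=p .
\end{equation}

\begin{proposition}\label{prop:regular}
In an economy with divisible goods, every bargaining set is regular.
\end{proposition}

\begin{proof}
Suppose that $(a_i,a_j)$ gives payoffs $f_i>s\ge0$ and $f_j\ge t$. Since $f_i>0$, we have $a_j\neq0$. Replace $a_j$ by $(1-\tau)a_j$ for a small $\tau>0$. The payoff of $j$ strictly increases, and the payoff of $i$ stays above $s$.
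\end{proof}

An economy with money need not have regular bargaining sets, because an actor who has spent all her money cannot pay more.

\subsection{Fractional Exchange Networks}

Let $h=(h_e)$ be continuous functions of two variables and let $\beta\in\R_+^N$. A {\bf clearing pair} for $(h,\beta)$ consists of {\bf thresholds} $u\in\R_+^N$ and a vector $x\in[0,1]^E$ such that, for all links $e$ and actors $i$,
\begin{align}
&x_e>0\ \Rightarrow\ h_e(u)\ge0, && x_e<1\ \Rightarrow\ h_e(u)\le0,\label{eq:link}\\
&d_x(i)\le\beta_i, && u_i>0\ \Rightarrow\ d_x(i)=\beta_i.\label{eq:actor}
\end{align}
Unless we say otherwise, $h$ consists of the gain functions of the bargaining sets at hand and $\beta=b$. For fixed $u$, the vectors $x$ that satisfy these conditions form a polytope $X(u)$. We call $u$ a {\bf clearing vector} if $X(u)\ne\emptyset$. A clearing pair is {\bf integral} if $x\in\{0,1\}^E$. It is {\bf strict} if $h_e(u)\ne0$ for all $e$, in which case it is also integral.

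The next two propositions are versions of known facts about fractional solutions \cite{Tan,AT,BF} and matching polytopes \cite{Balinski}. We prove them in the form we need.

\begin{proposition}\label{prop:clear}
Let $M>0$, and suppose that on $[0,M]^2$ each $h_e$ is negative whenever one of its arguments equals $M$. Then $(h,\beta)$ has a clearing pair with $u\in[0,M]^N$. In particular, clearing vectors exist for all bargaining sets and quotas.
\end{proposition}

\begin{proof}
Write $[\,\cdot\,]_a^{a'}$ for projection onto $[a,a']$. For $\kappa>0$ define
\begin{equation}\label{eq:Phi}
\xi_e(u)=\big[h_e(u)/\kappa\big]_0^1,\qquad
\Phi_i(u)=\Big[u_i+\frac{\kappa}{n}\big(d_{\xi(u)}(i)-\beta_i\big)\Big]_0^M .
\end{equation}
By Brouwer's theorem, $\Phi$ has a fixed point $u\in[0,M]^N$. Put $x=\xi(u)$. If $d_x(i)>\beta_i$, then $u_i=M$, which gives $d_x(i)=0$, a contradiction. If $d_x(i)<\beta_i$, then $u_i=0$. So \eqref{eq:actor} holds. Also, $x_e>0$ implies $h_e(u)>0$, and $x_e<1$ implies $h_e(u)<\kappa$. Any limit point of these pairs as $\kappa\to0$ is a clearing pair. Gain functions satisfy the hypothesis once $M$ exceeds all payoffs.
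\end{proof}

\begin{proposition}\label{prop:vertex}
Let $x$ be a vertex of $X(u)$ for the integer quotas $b$. The links with $0<x_e<1$ form vertex-disjoint odd cycles, on which $x_e=1/2$. Choose one actor on each cycle, and obtain $b'$ from $b$ by lowering the chosen actors' quotas by one. Then there is an integral clearing pair $(u,y)$ for $b'$ with $y=x$ off the cycles.
\end{proposition}

\begin{proof}
Let $H$ be the set of fractional links, and let $S$ be the set of their endpoints with $d_x(i)=b_i$. Since $x$ is a vertex, the $S\times H$ incidence matrix has independent columns, so $|H|\le|S|$. Since $b$ is integral, each actor in $S$ meets at least two links of $H$. Hence $H$ is a union of disjoint cycles with vertex set $S$. An even cycle would give dependent columns. Consecutive values on a cycle sum to one, so on an odd cycle they all equal $1/2$.

On each cycle, start at the chosen actor and give the links the values $0,1,0,\dots,1,0$. Her degree falls by one and the other degrees are unchanged, so \eqref{eq:actor} holds for $b'$. The gain is zero on fractional links, so \eqref{eq:link} still holds.
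\end{proof}

We write $k(x)$ for the number of these odd cycles.

\section{Network Exchange Game}

Each actor $i$ proposes exchanges to at most $b_i$ neighbors, one to each. An exchange takes place when both ends of the link propose it. An actor's payoff is the sum of her payoffs from the exchanges that take place. Thus her links interact only through her quota. With exclusive exchanges this is no restriction, and the game is that of \cite{MOP}, where an actor stays out by proposing the null exchange.

An {\bf outcome} is a set $Y\subseteq E$ with at most $b_i$ links at each actor $i$, together with a point $f^e\in F_e$ for each $e\in Y$. We identify it with a strategy profile in which only the corresponding exchanges are proposed. The {\bf reservation payoff} $R_i$ is what $i$ must give up to take a new partner. It is $0$ if she has fewer than $b_i$ links in $Y$. Otherwise it is her smallest payoff on a link of $Y$, with $R_i=+\infty$ if $b_i=0$.

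\section{Solution Concept}

An actor may cancel exchanges on her own. Two neighbors may rewrite their exchange, or start one and cancel others to make room. Stability rules out every such move that helps one of the movers and hurts none of them.

\begin{defn}
An outcome is {\bf pairwise stable}, or simply stable, if $f^e$ is nonnegative and efficient for every $e\in Y$, and no point of $F_e$ dominates $(R_i,R_j)$ for any $e=ij\notin Y$. The {\bf repair number} $\rho$ is the least value of $\|b-b'\|_1$ over the quota vectors $b'$ that admit a stable outcome.
\end{defn}

The definition lets quotas rise as well as fall. The repair number is finite, because $b'=0$ admits a stable outcome. It is zero exactly when the original game has one.

Existence can fail even on a path. Let one seller be linked to two buyers, with exclusive exchanges and $F_e=\{(1,1)\}$ on both links. Some buyer is left out, and she blocks with the seller. The next two lemmas show that clearing pairs describe stability exactly, once such ties are excluded by regularity or by generic costs.

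\begin{Lemma}\label{lem:stable}
If a stable outcome exists, so does an integral clearing pair. Conversely, let $(u,y)$ be an integral clearing pair, and suppose that it is strict or that all bargaining sets are regular. Then each link of $Y=\{e:y_e=1\}$ has an efficient point $f^e\ge u_e$, and every choice of such points gives a stable outcome.
\end{Lemma}

\begin{proof}
Given a stable outcome, let $y$ be the indicator of $Y$ and put $u_i=\min\{R_i,M\}$, where $M>0$ exceeds all payoffs. Then \eqref{eq:actor} holds. For $e\in Y$ we have $f^e\ge u_e$, and for $e\notin Y$ no point of $F_e$ strictly dominates $u_e$. This gives \eqref{eq:link}.

For the converse, the points $f^e\ge u_e\ge0$ exist because $g_e(u)\ge0$ on $Y$. By \eqref{eq:actor}, $R_i\ge u_i$ for all $i$. For $e=ij\notin Y$, either $g_e(u)<0$, or $g_e(u)=0$ and $F_e$ is regular. In both cases no point of $F_e$ dominates $u_e$, so none dominates $(R_i,R_j)$.
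\end{proof}

\begin{Lemma}\label{lem:generic}
For any network and bargaining sets there is a closed set $\mathcal B\subset\R^E$ of Lebesgue measure zero with the following property. If $c\notin\mathcal B$, $b'$ is any quota vector and $(u,y)$ is an integral clearing pair for $(g^c,b')$, then $(g^c,b')$ has a strict clearing pair $(u',y)$.
\end{Lemma}

\begin{proof}
For $Y\subseteq E$ and $I\subseteq N$, let $K(Y,I)$ be the set of $c$ for which some $u\in\R_+^N$ vanishes on $I$ and satisfies
\[
g_e(u)\ge c_e\quad(e\in Y),\qquad g_e(u)\le c_e\quad(e\notin Y).
\]
This set is preserved by lowering costs on $Y$ and raising them off $Y$. Put $v_e=-1$ on $Y$ and $v_e=1$ off $Y$. If $c$ is in the closure of $K(Y,I)$ and $\tau>0$, then $c+\tau v$ is in its interior. So every line parallel to $v$ meets the boundary at most once, and the boundary is null by Fubini's theorem. Let $\mathcal B$ be the union of these finitely many boundaries.

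Given $(u,y)$, take $Y=\{e:y_e=1\}$ and $I=\{i:d_y(i)<b'_i\}$. Then $c\in K(Y,I)$. As $c\notin\mathcal B$, we also have $c-\tau v\in K(Y,I)$ for some $\tau>0$. A witness $u'$ for this membership has the required properties.
\end{proof}

\section{Existence of Pairwise Stable Outcomes}

\subsection{Arbitrary Networks}

Proposition \ref{prop:vertex} repairs a network at the price of one unit of quota per odd cycle. We must show that no other repair is cheaper, although it may lead to quite different payoffs. Without transferable utility there is no total surplus to compare. Instead we record who gains and who loses, as in the decomposition argument of \cite{DG}, and use parity.

\begin{Lemma}\label{lem:parity}
Let $x$ be a vertex of $X(u)$ for the quotas $b$, and let $y\in\{0,1\}^E$ satisfy $d_y\le b'$. Suppose that $\sigma\in\{-1,0,1\}^N$ has the following properties.
\begin{enumerate}
\item For each link $e=ij$, if $\sigma_i,\sigma_j\ge0$ then $x_e\le y_e$, and if $\sigma_i,\sigma_j\le0$ then $x_e\ge y_e$.
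\item If $\sigma_i=1$ then $d_x(i)=b_i$, and if $\sigma_i=-1$ then $d_y(i)=b_i'$.
\end{enumerate}
Then $k(x)\le\|b-b'\|_1$.
\end{Lemma}

\begin{proof}
Using property 2, then \eqref{eq:count} and property 1, we get
\[
\|b-b'\|_1\ \ge\ \sum_i\sigma_i(b_i'-b_i)\ \ge\ \sum_i\sigma_i\big(d_y(i)-d_x(i)\big)\ =\ \sum_{e=ij}|\sigma_i+\sigma_j|\,|y_e-x_e| .
\]
Let $C$ be one of the odd cycles of $x$, so that $|y_e-x_e|=1/2$ on $C$. The integer $\sum_{ij\in C}|\sigma_i+\sigma_j|$ is even, because each actor of $C$ occurs twice. If it were zero, the signs would alternate around an odd cycle and would therefore all vanish. Property 1 would then give $x=y$ on $C$, which is false. So each cycle contributes at least one to the last sum.
\end{proof}

\begin{Theorem}\label{thm:repair}
Fix any network, any quotas and any nonempty compact bargaining sets.
\begin{enumerate}
\item[(a)] If all bargaining sets are regular, then for every clearing vector $u$,
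\[
\rho=\min\{k(x): x\text{ is a vertex of }X(u)\}.
\]
\item[(b)] If the link costs $c$ lie outside the closed null set $\mathcal B$, then the game with bargaining sets $F_e^c$ satisfies $\rho=k(x)$ for every clearing vector $u$ and every vertex $x$ of $X(u)$.
\end{enumerate}
In both cases, if $k(x)=\rho$, an optimal repair is to lower by one the quota of one arbitrarily chosen actor on each odd cycle of $x$.
\end{Theorem}

\begin{proof}
Let $x$ be any vertex of $X(u)$. Proposition \ref{prop:vertex} gives an integral clearing pair after the stated change of quotas. In case (b), Lemma \ref{lem:generic} makes it strict. In both cases Lemma \ref{lem:stable} gives a stable outcome, so $\rho\le k(x)$.

For the reverse inequalities, let $b'$ attain $\rho$. By Lemma \ref{lem:stable} there is an integral clearing pair $(u',y)$ for $b'$. It suffices to find signs to which Lemma \ref{lem:parity} applies.

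\emph{Case (b).} By Lemma \ref{lem:generic} we may take $(u',y)$ strict. Let $x$ be any vertex of $X(u)$ and put $\sigma_i=\sgn(u_i-u_i')$. Property 2 follows from \eqref{eq:actor}. If $\sigma_i,\sigma_j\ge0$ and $x_e>0$, then $g^c_e(u')\ge g^c_e(u)\ge0$, and strictness gives $y_e=1$. If $\sigma_i,\sigma_j\le0$ and $x_e<1$, then $g^c_e(u')\le g^c_e(u)\le0$, and strictness gives $y_e=0$. So property 1 holds.

\emph{Case (a).} The function $\|x-y\|_1$ is affine in $x\in[0,1]^E$. Let $x$ be a vertex of $X(u)$ that minimizes it. Linear programming duality gives multipliers $\lambda_i$ for the degree constraints such that
\begin{itemize}
\item $\lambda_i\ge0$ if $u_i=0$, and $\lambda_i=0$ if $d_x(i)<b_i$;
\item if $e=ij$ and $g_e(u)=0$, then $x_e$ minimizes $|t-y_e|+(\lambda_i+\lambda_j)t$ over $t\in[0,1]$.
\end{itemize}
Hence, on links with $g_e(u)=0$,
\begin{equation}\label{eq:dual}
x_e>y_e\ \Rightarrow\ \lambda_i+\lambda_j\le-1,\qquad x_e<y_e\ \Rightarrow\ \lambda_i+\lambda_j\ge1 .
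\end{equation}
Put $\sigma_i=\sgn(u_i-u_i')$ if $u_i\ne u_i'$, and $\sigma_i=\sgn\lambda_i$ otherwise.

If $\sigma_i=1$, then $u_i>0$ or $\lambda_i>0$, so $d_x(i)=b_i$. If $\sigma_i=-1$, then either $u_i'>u_i$, or $\lambda_i<0$ and $u_i'=u_i>0$. In both cases $u_i'>0$, so $d_y(i)=b_i'$. This is property 2.

Suppose that $\sigma_i,\sigma_j\ge0$ and $x_e>y_e$. Then $u_e\ge u_e'$ and $g_e(u)\ge0\ge g_e(u')$. By \eqref{eq:regular}, $u_e=u_e'$. Thus $g_e(u)=0$ and $\lambda_i,\lambda_j\ge0$, contradicting \eqref{eq:dual}. Similarly, if $\sigma_i,\sigma_j\le0$ and $x_e<y_e$, then $u_e\le u_e'$ and $g_e(u')\ge0\ge g_e(u)$. Again $u_e=u_e'$ and $g_e(u)=0$, and now $\lambda_i,\lambda_j\le0$ contradicts \eqref{eq:dual}. This is property 1.
\end{proof}

\begin{corollary}\label{cor}
Under either hypothesis of Theorem \ref{thm:repair}, $\rho$ is at most the largest number $\nu\le n/3$ of vertex-disjoint odd cycles in the network. In particular, under either hypothesis, a bipartite network has a stable outcome for all quotas. With exclusive exchanges, every network has regular bargaining sets for which $\rho=\nu$.
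\end{corollary}

\begin{proof}
Only the last claim needs an argument. Take $\nu$ disjoint odd cycles. Give their links the set $\{f\ge0:f_i+f_j\le1\}$, and give all other links $\{(0,0)\}$. Let $u$ be $1/2$ on the cycles and $0$ elsewhere. Then $u$ is a clearing vector, and every $x\in X(u)$ equals $1/2$ on the cycles.
\end{proof}

With Proposition \ref{prop:regular}, the corollary contains the theorem of \cite{MOP}. Transferable utility falls under part (a) of Theorem \ref{thm:repair}. Strict rankings of partners fall under part (b), since they are represented by one-point bargaining sets and small costs do not change them.

\subsection{Generic Endowments}

In an economy with money there is only one endowment per actor, and changing it moves all her bargaining sets at once. So the proof of Lemma \ref{lem:generic} does not apply. Some endowments must be excluded: if two equally rich buyers would each strictly prefer a seller's only item to all their money, and the seller cares only about money, there is no stable outcome (compare \cite[Example 1]{MT}).

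\begin{Theorem}\label{thm:money}
In an economy with money on a bipartite network, the endowments $\omega\in(0,\infty)^N$ with no stable outcome form a meagre set of Lebesgue measure zero.
\end{Theorem}

The first two steps of the proof adapt the route by which \cite{MT} prove density: choose an efficient weak solution, and support it by a small change of endowments. The additional point is that finitely many directions of change suffice.

\begin{proof}
\emph{Step 1: a maximal clearing pair.} Fix $\omega$. By Propositions \ref{prop:clear} and \ref{prop:vertex}, integral clearing pairs exist. They form a compact set, since all quotas are one. Choose one, $(u,y)$, that maximizes $\sum_iu_i$. We claim that
\begin{equation}\label{eq:eff}
y'\in X(u)\text{ integral and }y'_e=1\quad\Longrightarrow\quad u_e\text{ is an efficient point of }F_e .
\end{equation}
Indeed, there is an efficient $f\ge u_e$. Replacing $u_e$ by $f$ keeps $(u,y')$ clearing, because $y'$ vanishes on all other links at the two ends of $e$. Maximality gives $f=u_e$.

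Applying \eqref{eq:eff} to $y$ shows that $g_e(u)\le0$ for all links. Let $L=\{e:g_e(u)=0\}$ and $I=\{i:u_i=0\}$. Then $X(u)$ consists of the $x\ge0$ supported on $L$ with $d_x(i)\le1$ on $I$ and $d_x(i)=1$ off $I$. It depends only on $(L,I)$. Let $L_0$ be the set of links in $L$ on which every point of $X(u)$ vanishes. The vertices of $X(u)$ are integral, so by \eqref{eq:eff}, $u_e$ is efficient for all $e\in L\setminus L_0$.

\emph{Step 2: a direction of change.} Every point of $X(u)$ maximizes $\sum_{e\in L_0}x_e$ over $X(u)$. By complementary slackness, an optimal dual solution $\lambda\in\R^N$ satisfies
\[
\lambda_i+\lambda_j\ge1\ \ (ij\in L_0),\qquad \lambda_i+\lambda_j=0\ \ (ij\in L\setminus L_0),\qquad \lambda_i\ge0\ \ (i\in I),
\]
and $\lambda_i=0$ whenever $d_x(i)<1$ for some $x\in X(u)$. Fix one such $\lambda$ for each pair $(L,I)$ that occurs. These vectors form a finite set $\Lambda$ that does not depend on $\omega$.

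We show that $\omega'=\omega-\tau\lambda$ has a stable outcome for all small $\tau>0$. Keep the links of $y$ and the utility levels $U_i=u_i+\pi_{i0}(\omega_i)$.
\begin{itemize}
\item On a link of $L\setminus L_0$ the total money is unchanged, so $U_e$ is still attainable and efficient. This covers all links of $y$.
\item On a link of $L_0$ the total money falls. If its ends could now both reach their levels $U_e$, then at $\omega$ they could both exceed them by sharing the extra money. This would contradict $g_e(u)=0$.
\item On a link outside $L$ the ends cannot both reach their levels at $\omega$. By compactness and continuity, they cannot at $\omega'$ either.
\item An actor without a partner has $\lambda_i=0$, so $U_i=\pi_{i0}(\omega_i')$. Every other actor has $U_i\ge\pi_{i0}(\omega_i')$, because either $\lambda_i\ge0$ or $u_i>0$.
\end{itemize}
So the outcome is stable at $\omega'$.

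\emph{Step 3: the exceptional set.} Let $G$ be the set of endowments with a stable outcome, and let $B=(0,\infty)^N\setminus G$. For a fixed set of links, the pairs of an endowment and a list of exchanges that admit a profitable deviation form a $\sigma$-compact set. Thus $G$ is a finite union of projections of Borel sets. It is therefore Lebesgue measurable and has the Baire property \cite{Kechris}. The same is true of the countably many sets
\[
B_{\lambda,k}=\{\omega\in B:\ \omega-\tau\lambda\in G\text{ for all rational }\tau\in(0,1/k)\}\qquad(\lambda\in\Lambda,\ k=1,2,\dots),
\]
which cover $B$ by Step 2. By the theorems of Steinhaus and Pettis, if a set $D\subseteq\R^N$ is measurable with positive measure, or is nonmeagre with the Baire property, then $D-D$ contains a neighborhood of $0$. But by definition $B_{\lambda,k}-B_{\lambda,k}$ contains no $\tau\lambda$ with $\tau\in(0,1/k)$ rational. Hence every $B_{\lambda,k}$ is null and meagre.
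\end{proof}

\section{Computation of Pairwise Stable Outcomes}

We first show that existence is hard to decide at the exceptional costs. We then show that a very small perturbation of the costs removes the difficulty.

\begin{Theorem}\label{thm:hard}
Deciding whether a stable outcome exists is NP-complete for complete bipartite networks with exclusive exchanges and bargaining sets of the form $\{(s,t)\in\Z^2:s,t\ge1,\ As+Bt\le C\}$, where the positive integers $A,B,C$ depend on the link and are given in binary.
\end{Theorem}

\begin{proof}
An outcome has polynomial size and its stability can be checked directly. For hardness we use Simultaneous Incongruences, which is NP-complete \cite[Problem AN2]{GJ}: given integers $1\le a_k\le p_k$ for $k=1,\dots,d$, decide whether some integer $s$ satisfies $s\not\equiv a_k\pmod{p_k}$ for all $k$. We may assume $p_k\ge2$. If a solution exists, there is one with $1\le s\le P=\prod_kp_k$.

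Take $d$ buyers and $d$ sellers. On every link of seller $k$ use $A=p_k-1$, $B=p_k$ and $C=C_k=p_k(P+4)-a_k-1$, with $s$ the buyer's payoff. The largest integer $t$ with $As+Bt\le C$ is
\[
T_k(s)=\lfloor(C_k+s)/p_k\rfloor-s .
\]
We have $T_k(s+1)=T_k(s)$ if $s\equiv a_k\pmod{p_k}$, and $T_k(s+1)=T_k(s)-1$ otherwise. Also $T_k(s)\ge1$ for $s\le P$. So every efficient point has $s\not\equiv a_k\pmod{p_k}$, and for each such $s\in[1,P]$ the point $(s,T_k(s))$ is efficient.

In a stable outcome everyone has a partner, since otherwise a free buyer and a free seller block. All buyers have the same payoff $s$, since otherwise a poorer buyer blocks by copying a richer buyer's exchange. By efficiency, $s$ solves the incongruences. Conversely, given a solution $s\in[1,P]$, match buyer $k$ with seller $k$ at $(s,T_k(s))$. On every link the reservation payoffs form an efficient point, so the outcome is stable.
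\end{proof}

For the algorithm, scale payoffs so that $F_e\subseteq[-1,1]^2$. We assume an {\bf oracle} that returns $c_e$, and $g_e$ at any rational point, to any requested number of binary digits. For the sets of Theorem \ref{thm:hard}, bisection evaluates $g_e$ in polynomial time.

\begin{Theorem}\label{thm:alg}
There is a deterministic algorithm that, given a network, quotas, the oracle and rationals $r,\varepsilon\in(0,1)$, has the following property. For all $c\in[0,r]^E$ outside a set of measure at most $\varepsilon r^m$, it returns quotas $b'$ that attain the repair number of the game with costs $c$, and a rational strict clearing pair for $(g^c,b')$. Its bit operations, oracle calls and requested digits are polynomial in $n$, $\log(1+\max_i b_i)$, $\log(1/r)$ and $\log(1/\varepsilon)$.
\end{Theorem}

By Lemma \ref{lem:stable}, each selected pair can then choose, independently of all others, any efficient exchange that meets its two thresholds. The resulting outcome is exactly stable.

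The algorithm solves an approximate problem twice, with slightly enlarged quotas. Number the actors $1,\dots,n$ and put
\[
\theta=\frac{2^{-n}}{32n},\qquad \beta_i=b_i+2^i\theta,\qquad
\Gamma=\min\Big\{\frac{\theta}{n},\ \frac{\varepsilon r^2}{22\,m^2\,2^{m+n}}\Big\},\qquad \eta=\frac{\Gamma}{21}.
\]
A nonempty signed sum of the numbers $2^i\theta$ has absolute value between $2\theta$ and $1/16$. Hence
\begin{equation}\label{eq:nondeg}
\operatorname{dist}\Big(\sum_i\sigma_i\beta_i,\ \Z\Big)>n\Gamma\qquad\text{for all nonzero }\sigma\in\{-1,0,1\}^N .
\end{equation}
This is a version of the nondegeneracy condition of Ba\"{\i}ou and Balinski \cite{BB} for stable allocations. A {\bf $\gamma$-solution} for $c$ is a pair $(u,x)\in[0,3]^N\times[0,1]^E$ such that
\begin{align*}
&x_e>0\ \Rightarrow\ g_e^c(u)\ge-\gamma, && x_e<1\ \Rightarrow\ g_e^c(u)\le\gamma,\\
&d_x(i)\le\beta_i+\gamma, && u_i>0\ \Rightarrow\ d_x(i)\ge\beta_i-\gamma .
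\end{align*}
Its {\bf pattern} consists of $I=\{i:u_i=0\}$, $H=\{e:0<x_e<1\}$ and the values of $x$ off $H$.

\begin{Lemma}\label{lem:solve}
For any costs in $[-1/2,2]^E$, a rational $\eta$-solution can be found within the bounds of Theorem \ref{thm:alg}.
\end{Lemma}

\begin{proof}
We use the following result \cite[Theorem 1]{FK}. Let $\Psi:[0,1]^n\to[0,1]^n$ be nonexpansive in the $\ell_1$ norm, and suppose that it can be evaluated to any requested precision. Then a deterministic algorithm finds a dyadic $v$ with $\|\Psi(v)-v\|_1\le\delta$, using a number of evaluations and bit operations polynomial in $n$ and $\log(1/\delta)$.

Take $\Phi$ from \eqref{eq:Phi} with $h=g^c$, $M=3$ and $\kappa=\eta/3$. Raising $u_i$ by $\Delta$ lowers $\xi_e$ by some $\delta_e\in[0,\Delta/\kappa]$ on each link $e$ at $i$. Before projection, coordinate $i$ of $\Phi$ rises by $\Delta-(\kappa/n)\sum_e\delta_e\ge0$, and the coordinate at the other end of $e$ falls by $(\kappa/n)\delta_e$. These changes have total size $\Delta$. Changing one coordinate at a time shows that $\Phi$ is $\ell_1$-nonexpansive. After rescaling the cube, we obtain a rational $v$ with $\|\Phi(v)-v\|_1\le\kappa^2/n$.

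If $d_{\xi(v)}(i)>\beta_i+\kappa$, then $v_i\ge3-\kappa^2/n$. This forces $d_{\xi(v)}(i)=0$, a contradiction. If $d_{\xi(v)}(i)<\beta_i-\kappa$, then $v_i\le\kappa^2/n$. Obtain $u$ from $v$ by setting all coordinates that are at most $\kappa^2/n$ to zero. Put $x_e=[\tilde g_e/\kappa]_0^1$, where $\tilde g_e$ is a rational within $\kappa^2/n$ of $g^c_e(v)$. Then $|d_x(i)-d_{\xi(v)}(i)|\le\kappa$ and $|g_e^c(u)-\tilde g_e|\le2\kappa$, so $(u,x)$ is an $\eta$-solution.
\end{proof}

A {\bf frame} is a pair $(J,I)$ with $J\subseteq E$ and $I\subseteq N$ such that each component of $(N,J)$ is of one of two kinds. Either it is a tree with exactly one actor of $I$, or it avoids $I$ and has exactly one cycle, which is odd. For a frame, put
\[
Q_{J,I}(c)=\{u\in[0,3]^N:\ u_i=0\text{ for }i\in I,\ \ |g^c_e(u)|\le\Gamma\text{ for }e\in J\}.
\]
We call $c$ {\bf separated} if $|g_e^c(u)|>2\Gamma$ for every frame $(J,I)$, every $u\in Q_{J,I}(c)$ and every $e\notin J$.

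\begin{Lemma}\label{lem:sep}
A uniformly random $c\in[0,r]^E$ is separated with probability at least $1-\varepsilon$.
\end{Lemma}

\begin{proof}
Fix a frame and write $Q(c)=Q_{J,I}(c)$. Let $W_i(c)$ be the diameter of $\{u_i:u\in Q(c)\}$, or zero if this set is empty. It is upper semicontinuous in $c$, depends only on the costs in $J$, and vanishes for $i\in I$.

Let $i\notin I$. Take a walk $i=i_0,i_1,\dots,i_k$ along distinct links of $J$ as follows. In a tree component, it is the path to the actor of $I$. Otherwise it follows the path to the cycle and then goes once around the cycle. Let $v\in\R^E$ take the values $-1,1,-1,\dots$ along the walk and $0$ elsewhere. We claim that
\begin{equation}\label{eq:order}
\tau>2\Gamma,\quad u\in Q(c),\quad u'\in Q(c+\tau v)\qquad\Longrightarrow\qquad u_i'>u_i .
\end{equation}
On each link of the walk, $g_e(u')-g_e(u)$ is nonzero and has the sign of $v_e$. Suppose that $u'_{i_0}\le u_{i_0}$. Since gain functions are nonincreasing, we obtain in turn $u'_{i_1}>u_{i_1}$, $u'_{i_2}<u_{i_2}$, and so on. In a tree this contradicts $u_{i_k}=u'_{i_k}=0$. Otherwise the walk visits $i_k$ twice, an odd number of steps apart, and the two inequalities contradict each other. This proves \eqref{eq:order}.

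Consequently $\sum_{l\in\Z}W_i\big(c+(\tau+3\Gamma l)v\big)\le3$ for all $\tau$, and so $\int_\R W_i(c+\tau v)\,d\tau\le9\Gamma$. Lines in direction $v$ enter the cube $[0,r]^E$ through at most $m$ facets, each of volume $r^{m-1}$. The parametrization by the entry point and $\tau$ has Jacobian one. Thus the expectation of $W_i$ is at most $9m\Gamma/r$.

Now let $e=ij\notin J$. The values of $g_e$ on $Q(c)$ lie in an interval of length at most $W_i(c)+W_j(c)$ that does not depend on $c_e$. The probability that $c_e$ is within $2\Gamma$ of this interval is at most $(18m\Gamma/r+4\Gamma)/r\le22m\Gamma/r^2$. A union bound over at most $2^{m+n}$ frames and $m$ links finishes the proof.
\end{proof}

\begin{Lemma}\label{lem:pattern}
If $c\in[0,r]^E$ is separated, then all $3\eta$-solutions for $c$ have the same pattern, and its pair $(H,I)$ is a frame.
\end{Lemma}

\begin{proof}
First consider any $\Gamma$-solution $(u,x)$, with its sets $H$ and $I$. Suppose that a component of $(N,H)$ is bipartite and avoids $I$. Let $\sigma$ be $\pm1$ on its two sides and $0$ elsewhere. By \eqref{eq:count}, $\sum_i\sigma_id_x(i)$ is an integer. It is within $n\Gamma$ of $\sum_i\sigma_i\beta_i$, contrary to \eqref{eq:nondeg}. So every component meets $I$ or contains an odd cycle. Hence some $J\subseteq H$ makes $(J,I)$ a frame, and $u\in Q_{J,I}(c)$. Since $|g_e^c(u)|\le\Gamma$ on $H$, separation forces $J=H$. Moreover,
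\begin{equation}\label{eq:ranges}
g_e^c(u)<-2\Gamma\ \text{ if }x_e=0,\qquad |g_e^c(u)|\le\Gamma\ \text{ if }e\in H,\qquad g_e^c(u)>2\Gamma\ \text{ if }x_e=1 .
\end{equation}

Next we place all $\gamma$-solutions, where $\gamma=3\eta$, in one connected family of $\Gamma$-solutions. For $a\in[-\gamma,7\gamma]^E$ and $\alpha\in[-\gamma,\gamma]^N$, put
\[
h_e^a(u)=g_e^c(u)-\gamma(u_i+u_j)+a_e\qquad(e=ij).
\]
Let $\Sigma$ be the compact set of all $(a,\alpha,u,x)$ such that $u\in[0,3]^N$ and $(u,x)$ is a clearing pair for $(h^a,\beta+\alpha)$. Each such $(u,x)$ is a $\Gamma$-solution, because $|h_e^a-g_e^c|\le7\gamma=\Gamma$ on $[0,3]^2$. Each $\gamma$-solution occurs in $\Sigma$. Indeed, at a given $u$ we can choose $a_e$ to give $h^a_e(u)-g^c_e(u)$ any value in $[-\gamma,\gamma]$, and we can take $\alpha_i=d_x(i)-\beta_i$ if $u_i>0$ and $\alpha_i=\gamma$ otherwise.

By Proposition \ref{prop:clear}, the fiber of $\Sigma$ over each $(a,\alpha)$ is nonempty. Let $(u,x)$ and $(u',x')$ lie in one fiber and put $\sigma_i=\sgn(u_i-u_i')$. By \eqref{eq:count},
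\[
\sum_i\sigma_i\big(d_x(i)-d_{x'}(i)\big)=\sum_{e=ij}(\sigma_i+\sigma_j)(x_e-x_e').
\]
Every term on the left is nonnegative by \eqref{eq:actor}. If $\sigma_i+\sigma_j>0$, then $h^a_e(u)<h^a_e(u')$, so $x_e=0$ or $x_e'=1$. The case $\sigma_i+\sigma_j<0$ is symmetric. Thus every term on the right is nonpositive, and all terms vanish. It follows that $d_x(i)=\beta_i+\alpha_i$ whenever $\sigma_i\ne0$, and that $x_e\in\{0,1\}$ whenever $\sigma_i+\sigma_j\ne0$. By \eqref{eq:count}, $\sum_i\sigma_i(\beta_i+\alpha_i)$ is an integer, so \eqref{eq:nondeg} gives $\sigma=0$. Each fiber therefore has a single $u$ and is convex. A compact set that projects onto a box with connected fibers is connected, so $\Sigma$ is connected.

Each $g_e^c(u)$ is continuous on $\Sigma$. By \eqref{eq:ranges}, the set $H$ and the values of $x$ off $H$ are constant on $\Sigma$. As $i$ ranges over a tree component of $(N,H)$, the closed sets $\{u_i=0\}$ partition $\Sigma$, so exactly one of them is nonempty. The other components avoid $I$. Hence $I$ is constant too.
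\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
By Lemmas \ref{lem:generic} and \ref{lem:sep}, it suffices to succeed when $c$ is separated and outside $\mathcal B$. For other $c$, the algorithm stops if one of its steps cannot be carried out.

\emph{Step 1: find the pattern.} Compute an $\eta$-solution $(u,x)$ by Lemma \ref{lem:solve}. By Lemma \ref{lem:pattern}, its pair $(H,I)$ is a frame.

\emph{Step 2: return to the true quotas.} Let $z$ agree with $x$ off $H$ and satisfy $d_z(i)=b_i$ for $i\notin I$. Eliminating leaves shows that this system has a unique solution. Each value on $H$ is a signed sum of distinct right-hand sides, halved if the link is on a cycle. So $z$ is half-integral, and
\[
|z_e-x_e|\le\sum_i(2^i\theta+\eta)<\frac1{4n}.
\]
Half-integrality now gives $z\in[0,1]^E$. It also gives $d_z(i)\le b_i$ for $i\in I$, since $d_z(i)<b_i+1/2$.

By Proposition \ref{prop:clear}, $(g^c,\beta)$ has a clearing pair $(u^*,x^*)$ with $u^*\in[0,3]^N$. It is a $3\eta$-solution, so it has the pattern of $(u,x)$. Therefore $(u^*,z)$ is a clearing pair for $(g^c,b)$. By \eqref{eq:ranges} and the uniqueness of $z$, we have $X(u^*)=\{z\}$ for the quotas $b$. Theorem \ref{thm:repair}(b) gives $k(z)=\rho$. Round $z$ as in Proposition \ref{prop:vertex}, which does not require knowing $u^*$. This yields $b'$ with $\|b-b'\|_1=\rho$, and an integral $y$ that agrees with $x$ off $H$ and satisfies $d_y\le b'$, with equality off $I$.

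\emph{Step 3: make the thresholds strict.} Put $c_e'=c_e+2\eta$ if $y_e=1$, and $c_e'=c_e-2\eta$ if $y_e=0$. Compute an $\eta$-solution $(u',x')$ for $c'$. It is a $3\eta$-solution for $c$, so it too has the pattern of $(u,x)$. If $y_e=1$, then $x_e'>0$, and hence $g_e^c(u')\ge\eta$. If $y_e=0$, then $x_e'<1$, and hence $g^c_e(u')\le-\eta$. Finally, $u'$ vanishes on $I$. So $(u',y)$ is a strict clearing pair for $(g^c,b')$.

The work consists of two applications of Lemma \ref{lem:solve}, one linear system and one rounding.
\end{proof}

\section{Conclusion}

In bipartite networks, pairwise stable exchanges exist for arbitrary compact bargaining sets at almost all link costs, and in economies with money at almost all endowments. In arbitrary networks with regular bargaining sets or generic costs, odd cycles are the only obstruction, and Theorem \ref{thm:repair} gives the exact change of quotas needed to remove it. Actors who spend one endowment across several partners are not covered by these results.

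\end{document}
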